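# Optimal Distortion of Subdivision Atlases: $SO(3)$, Surfaces and the Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdivision path planners cover a space of rotations by an *atlas*: finitely many bi-Lipschitz images of Euclidean boxes, with disjoint interiors. The bi-Lipschitz constant $C_0$ is a factor in the accuracy guarantee of Soft Subdivision Search. The atlases in use have $C_0=2$ for $SO(3)$ and $C_0=\sqrt3$ for $S^2$.

We ask for the infimum $C^*(X)$ of this constant over all atlases of a closed connected Riemannian manifold $X$. As in the original definition, the boxes need not meet face to face. We prove four results. (1) $C^*(SO(3))=1$, and $O(\delta^{-3})$ semi-algebraic charts achieve the constant $1+\delta$. (2) In every dimension, $C^*(X)=1$ if and only if the Euler characteristic $\chi(X)$ is zero. (3) For surfaces, $C^*(X)=2/\sqrt3$ if $\chi(X)>0$, and $C^*(X)=\sqrt5/2$ if $\chi(X)<0$. (4) Every such manifold satisfies $C^*(X)\le 2/\sqrt3$, so none is worse than $S^2$.

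## 1 Introduction

A subdivision planner searches for a robot path by repeatedly splitting boxes of configurations. Boxes are Euclidean objects, while spaces of rotations are curved. The framework of **Soft Subdivision Search** (SSS) [15, 17] connects the two by cutting the curved space into finitely many distorted boxes. Zhang, Chiang and Yap [20] use such a decomposition of $SO(3)$, the **Cubic Model**, in their planner for a rigid spatial robot. Their Fundamental Theorem expresses the resolution constant of an SSS planner as a product $K=L_0C_0D_0\sigma$, where $C_0$ measures the distortion of the boxes.

This paper is about the factor $C_0$. We use the chart-by-chart definition of [20, Sect. 2.2]. A **box** is a product of $n$ nondegenerate compact intervals.

**Definition 1.** Let $M$ be a Riemannian $n$-manifold with distance $d$. A **$C$-chart** is a map $\mu:B\to M$ on a box $B\subset\mathbb R^n$ such that
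$$C^{-1}\|p-q\|\le d(\mu(p),\mu(q))\le C\|p-q\|\qquad(p,q\in B).\tag{1}$$
Its image is a **cell**. A **$C$-atlas** of a compact set $R\subseteq M$ is a finite family of $C$-charts whose cells have union $R$ and pairwise disjoint interiors. Let $C^*(R)$ be the infimum of all $C$ for which $R$ has a $C$-atlas.

### 1.1 What is the Best Atlas Constant?

It is natural to expect that $C^*(SO(3))>1$. Refining the Cubic Model does not remove its distortion: at a corner of one of its cubes, the chart stretches by the factors $1,1,\frac12$, however small the box. Three of its cubes share each edge, where Euclidean space has room for four. We will see that every face-to-face atlas of $SO(3)$ has an edge with the wrong number of cells.

But Definition 1 also allows cells to meet in T-junctions, as bricks do. With this freedom, curvature is no obstruction to constants near 1. Only the Euler characteristic is. Our answers, for closed connected manifolds, are as follows.

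| Space $X$ | Constant in use | $C^*(X)$ |
|---|---|---|
| $SO(3)$ (rigid body) | $2$ [18, 20] | $1$ |
| $S^2$ (rod, ring) | $\sqrt3\approx1.732$ [8] | $2/\sqrt3\approx1.155$ |
| surface with $\chi<0$ | | $\sqrt5/2\approx1.118$ |
| any $X$ with $\chi=0$ | | $1$ |
| any $X$ with $\chi\ne0$ | | in $(1,\,2/\sqrt3\,]$ |

### 1.2 Challenges in Optimizing an Atlas

Each of the four results in the abstract has its own difficulty.

**(C1)** $SO(3)$ has an orthonormal frame field, but this field does not come from coordinates. Small cubes aligned with it overlap at small angles and may leave thin wedges. We position the cubes so that each overlap pattern can be straightened exactly.

**(C2)** The condition $\chi(X)=0$ supplies only one nowhere-zero vector field, while a box needs $n$ directions. We therefore build the atlas in thin layers, by induction on the dimension. For the converse, bi-Lipschitz cells can intersect wildly, so we cannot assume that they form a finite complex.

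**(C3)** Two adjacent cells may parametrize their common side differently, and this side may spiral into a vertex. The sharp lower bound for $S^2$ must allow for both effects.

**(C4)** To get a bound independent of $n$, we must realize every Euler characteristic using only products of two-dimensional defects.

### 1.3 Literature Review

Subdivision atlases and their constants come from [17]. Hsu, Chiang and Yap [8] give the constant $\sqrt3$ for the square model of $S^2$. The closest work is by Yap and Zhang [18], who obtain exact distortion bounds for the Cubic Model. These papers analyze particular atlases, and we know of no earlier optimization over all atlases. Other grids on $SO(3)$ [13, 19] aim at uniform sampling or equal volumes.

Decompositions with T-junctions are familiar in mesh generation. On surfaces they can be traced from a cross field [10], whose singularities have quarter-integer indices [12]. Campen and Zorin [4] allow the scale to change between patches, as we do. The three-dimensional construction in [3] starts from a given seamless parametrization or hexahedral mesh. Ours needs only a cross field.

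Our criterion resembles Thurston's theorem that a closed connected manifold has a codimension-one foliation exactly when $\chi=0$ [14], and Asimov's work on round handles [2]. We use neither result. We do borrow the idea of quantitative general position from triangulation theory [16]. Our obstruction starts from Gram's relation for the angles of a polytope [5, Ch. 14].

### 1.4 Overview of Paper

*Notation: Manifolds and metrics are smooth. Manifolds have no boundary unless we say so. $\mathrm{Ball}(p,r)$ is an open metric ball. Constants hidden in $O(\cdot)$ depend only on the dimension $n$.*

Sect. 2 states the general theorems. Sect. 3 develops the basic construction, and Sect. 4 applies it to $SO(3)$. We conclude in Sect. 5. Four appendices prove the general theorems: App. A treats $\chi=0$, App. B the obstruction, App. C surfaces, and App. D the universal bound.

## 2 The Main Theorems on Atlas Constants

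### 2.1 Three Facts about Charts

By invariance of domain, the interior of a cell is the image of the interior of its box. Cell boundaries have measure zero. We will also use the following consequences of (1).

**(F1)** *(Locality)* Let $\mu:B\to M$ be injective. Suppose each point of $B$ has a neighborhood on which (1) holds, possibly after rescaling the domain by a factor that depends on the point. Then $\mu(B)$ has a $C$-atlas: cut $B$ into small boxes and rescale each one.

**(F2)** *(Products)* A product of two $C$-charts is a $C$-chart of the Riemannian product.

**(F3)** *(Density)* Let $p$ lie in the relative interior of a face of $B$ of codimension $j$. Then the lower and upper volume densities of $\mu(B)$ at $\mu(p)$ lie between $C^{-2n}2^{-j}$ and $C^{2n}2^{-j}$.

### 2.2 The Theorems

Let $X$ be a closed connected Riemannian manifold of dimension $n\ge1$.

**Theorem 1 (Euler Criterion).** *If $\chi(X)=0$, then $C^*(X)=1$. If $\chi(X)\ne0$, then $C^*(X)\ge1+c_n$, where $c_n>0$ depends only on $n$.*

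**Theorem 2 (Surfaces).** *Let $n=2$. Then $C^*(X)=2/\sqrt3$ if $\chi(X)>0$, and $C^*(X)=\sqrt5/2$ if $\chi(X)<0$.*

**Theorem 3 (Universal Bound).** *In every dimension, $C^*(X)\le2/\sqrt3$.*

**Application to configuration spaces.** Theorem 1 gives $C^*=1$ for $SO(m)$ with $m\ge2$, for odd-dimensional spheres, and for products of these with any closed manifold. This holds for every Riemannian metric, including the kinetic-energy metric of an asymmetric rigid body. By (F2), multiplying the charts by translational boxes preserves their constant in the Riemannian product metric.

## 3 Laying Bricks along a Cross Field

### 3.1 Grids and Rectilinear Sets

A **cross field** on an open set $V\subseteq M$ assigns to each point an unordered set of $n$ mutually orthogonal tangent lines. Locally, these lines must be spanned by continuous orthonormal vector fields $e_1,\dots,e_n$.

A **$\delta$-grid** is a $C^1$ coordinate system $u=(u_1,\dots,u_n)$ on an open subset of $V$ such that
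$$\|\nabla u_a-e_a\|\le\delta\qquad(a=1,\dots,n)$$
for some such fields $e_a$. For every $\delta>0$ there is a $\delta$-grid around each point of $V$.

A closed set $R$ is **$\delta$-rectilinear** if each point of $V$ has a $\delta$-grid around it in which $R$ is the preimage of a union of closed orthants. The union may be empty or all of $\mathbb R^n$, so this is a condition only on $\partial R\cap V$. It passes from $R$ to $M\setminus\operatorname{int}R$.

### 3.2 The Straightening Technique

Over a distance $h$, the coordinate hypersurfaces of two $\delta$-grids drift apart by $O(\delta h)$. If we keep nearly parallel ones a distance $ch$ apart, then a small change of coordinates makes them exactly parallel.

**Lemma 1 (Straightening).** *There are $c,\delta_0>0$, depending only on $n$, with the following property. Let $Z\subset V$ be compact, let $h$ be small enough in terms of $Z$ and $V$, and let $\delta\le\delta_0$. Let $p_1,\dots,p_m$ be a maximal $h$-separated subset of $Z$, and let $u^i$ be a $\delta$-grid on $\mathrm{Ball}(p_i,15nh)$.*

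*Then there are compact sets $Q_i$ whose interiors cover $Z$, and $O(\delta)$-grids $w^i$ on open sets $O_i\supset Q_i$. For each $i$ there is also a set $H_i$ of $O(1)$ hyperplanes of the form $\{y_a=t\}$, parallel ones being at least $ch$ apart. They satisfy:*

*(a) $w^i(Q_i)$ is a box with sides at most $6h$.*

*(b) Each nonempty $Q_j\cap O_i$ is the preimage under $w^i$ of a box bounded by hyperplanes of $H_i$.*

*(c) For each $a$, some $\{y_a=t\}\in H_i$ satisfies $\operatorname{sign}u^i_a=\operatorname{sign}(w^i_a-t)$ on $O_i$.*

*Proof.* Put $r=5nh$ and $x^i=u^i-u^i(p_i)$. For small $\delta_0$, the singular values of $dx^i$ lie in $[0.9,1.1]$. So the image of $x^i$ contains the cube $(-4h,4h)^n$, and the preimage $O_i$ of this cube lies in $\mathrm{Ball}(p_i,r)$.

Call $j$ a *neighbor* of $i$ if $d(p_i,p_j)\le2r$. This includes $j=i$. For small $h$, a volume comparison bounds the number of neighbors by some $\nu=\nu(n)$. We will take
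$$Q_j=\{-\ell^-_{j,a}\le x^j_a\le\ell^+_{j,a}\text{ for all }a\},\qquad \ell^\pm_{j,a}\in[2h,3h].$$
The interiors of these sets cover $Z$. Call the $2n$ functions $x^j_a\mp\ell^\pm_{j,a}$ the *walls* of $j$. Let the list $G_i$ consist of $u^i_1,\dots,u^i_n$ and the walls of all neighbors of $i$. It has at most $3n\nu$ members, all defined on $\mathrm{Ball}(p_i,r)$.

*Choosing the walls.* We require, for all $i$ and all distinct $g,g'\in G_i$ of which at least one is a wall, that
$$|g(p_i)\pm g'(p_i)|\ge ch\quad\text{for both signs.}\tag{2}$$
Choose the numbers $\ell^\pm_{j,a}$ one at a time. A wall belongs to at most $\nu$ lists. Each already fixed member of such a list forbids two intervals of length $2ch$. The forbidden length is at most $12n\nu^2ch$, which is less than $h$ if $c=1/(13n\nu^2)$. So (2) can be achieved.

*Straightening the walls.* Fix $i$, write $x=x^i$, and let $e_1,\dots,e_n$ be the fields belonging to $u^i$. On the connected set $\mathrm{Ball}(p_i,r)$, the fields of a neighbor differ from these by a constant signed permutation. So after a change of sign, each $g\in G_i$ satisfies $\|\nabla g-e_a\|\le\delta$ for exactly one $a$, its *type*. Put
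$$t_g=-g(p_i),\qquad \epsilon_g=g-(x_a-t_g).$$
Then $\epsilon_g(p_i)=0$ and $\|\nabla\epsilon_g\|\le2\delta$. Hence $|\epsilon_g|\le2\delta r<ch/4$ if $\delta_0$ is small. By (2), the numbers $t_g$ of one type are at least $ch$ apart.

Fix a piecewise polynomial $C^1$ function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Define $w=w^i$ by
$$w_a=x_a+\sum_{g\text{ of type }a}\beta\!\left(\frac{x_a-t_g}{ch}\right)\epsilon_g.\tag{3}$$
At most one term of the sum is nonzero at each point. Therefore $|w_a-x_a|<ch/4$ and $\|\nabla w_a-\nabla x_a\|=O(\delta)$. On the cube $(-4h,4h)^n$, the map $w\circ x^{-1}$ is thus the identity plus an $O(\delta)$-Lipschitz map. So $w$ is an $O(\delta)$-grid on $O_i$. By the contraction principle, its image contains $[-3h,3h]^n$.

Let $g$ have type $a$. Where $|x_a-t_g|\le ch/4$, formula (3) gives $w_a-t_g=g$. Elsewhere, both $w_a-t_g$ and $g$ have the sign of $x_a-t_g$. Thus
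$$\operatorname{sign}g=\operatorname{sign}(w_a-t_g)\quad\text{on }O_i.$$
Let $H_i$ consist of the hyperplanes $\{y_a=t_g\}$. Since $Q_j$ meets $O_i$ only if $j$ is a neighbor of $i$, properties (a)–(c) follow. ∎

### 3.2 Filling and Constructing Rectilinear Sets

**Lemma 2 (Bricklaying).** *If $\delta\le\delta_0$, every compact $\delta$-rectilinear set $R\subset V$ has a $(1+O(\delta))$-atlas.*

*Proof.* Apply Lemma 1 with $Z=R$. By compactness, for small $h$ we can choose each $u^i$ to be a grid in which $R$ is a union of orthants. The hyperplanes $H_i$ cut $w^i(Q_i)$ into $O(1)$ boxes with sides in $[ch,6h]$. Call their preimages the *bricks* of $Q_i$.

By (b) and (c), the interior of a brick is either contained in or disjoint from each of the sets $R,Q_1,\dots,Q_m$. Keep a brick of $Q_i$ if its interior lies in $R$ and misses $Q_1,\dots,Q_{i-1}$. The kept bricks lie in $R$ and have disjoint interiors. They contain every point of $R$ that is on no brick boundary. Such points are dense in $R$, because $R$ is the closure of its interior. So the kept bricks cover $R$. Now apply (F1) to the maps $(w^i)^{-1}$. ∎

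**Lemma 3 (Rectilinear Neighborhoods).** *Let $A\subseteq M$ be compact, with a cross field given on $M\setminus A$. For every $\delta>0$ there is a compact $\delta$-rectilinear set $R$ with $A\subseteq\operatorname{int}R$.*

*Proof.* Take a compact neighborhood $A'$ of $A$. Apply Lemma 1 to $Z=\partial A'$, using $\delta'$-grids for a small $\delta'$, and put $R=A'\cup\bigcup_jQ_j$. A point of $\partial R$ lies outside $A'$ and in some $Q_i$. By (b), near this point $R$ is a union of orthants in a translate of the $O(\delta')$-grid $w^i$. ∎

## 4 Subdivision of $SO(3)$: A Near-Isometric Atlas

Give $SO(3)$ its natural metric, in which the distance between two rotations is the angle of their quotient.

**Theorem 4 (Atlas for $SO(3)$).** *For $0<\delta\le1$, the space $SO(3)$ has a $(1+\delta)$-atlas of $O(\delta^{-3})$ semi-algebraic charts. Its boxes are dyadic, have aspect ratio $O(1)$, and can be cut into $O(\delta^{-6})$ congruent dyadic cubes in total.*

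*Proof.* Represent rotations by unit quaternions $\pm q$. The fields $\frac12q\mathbf i,\frac12q\mathbf j,\frac12q\mathbf k$ define a smooth orthonormal frame on $SO(3)$. Around $p$ use the coordinates
$$u_a(q)=2\,(\bar pq)_a/(\bar pq)_0\qquad(a=1,2,3).$$
These are rotated and rescaled coordinates of the Cubic Model. Their gradients at $p$ are the frame vectors. So they form an $O(h)$-grid on $\mathrm{Ball}(p,45h)$, uniformly in $p$ by left invariance.

Run the proof of Lemma 2 with $R=SO(3)$ and these grids. There are $O(h^{-3})$ points $p_i$, hence $O(h^{-3})$ bricks. Their charts are semi-algebraic by (3).

No further cutting is needed to obtain (1). Small geodesic balls are convex, and so is the cube $u^i(O_i)$. Hence $u^i$ is $(1+O(h))$-bi-Lipschitz on $O_i$. The proof of Lemma 1 shows the same for $w^i\circ(u^i)^{-1}$.

Finally, let $s$ be the power of two in $(h^2/2,h^2]$. Move a corner of each box to the origin, and stretch each side to the next multiple of $s$. The sides lie in $[ch,6h]$, so this costs a factor $1+O(h)$. Each box now consists of $O(h^{-3})$ cubes of side $s$. Take $h$ to be a small constant multiple of $\delta$. ∎

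The T-junctions cannot be avoided. A *face* of a cell is the image of a face of its box. Call an atlas **face-to-face** if any two faces whose relative interiors meet are equal.

**Proposition 1.** *Every face-to-face $C$-atlas of $SO(3)$ has $C\ge(5/4)^{1/6}>1.037$.*

*Proof.* The faces form a regular cell complex. Replacing its cells by unit cubes, glued isometrically, gives a homeomorphic space. Suppose every edge lies in four cells. Then every vertex link is a 2-sphere of curvature 1 with no cone points, so the space is a closed flat manifold. This is impossible, because $SO(3)$ has finite fundamental group. Hence some edge lies in $k\ne4$ cells. At an interior point of that edge, (F3) gives $C^{-6}\le k/4\le C^6$. ∎

## 5 Conclusion

**Limitations.** We have optimized one factor of the resolution constant, and have not designed a planner on the new atlases. The constants hidden in Theorem 4 are large. The neighbor structure and soft predicates of [20] would have to be adapted to its charts. Our proof of Theorem 1 gives neither a count of charts nor an explicit $c_n$.

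**Extensions and Open Problems.** (1) What is the least number of charts in a $(1+\delta)$-atlas of $SO(3)$? (2) What is $C^*(S^4)$? More generally, does $C^*(X)$ depend only on the dimension and the sign of $\chi(X)$?

## A Appendix: Atlases from a Single Vector Field

In this appendix, a **frame** on an $n$-manifold is a tuple $(e_1,\dots,e_{n-1})$ of smooth orthonormal vector fields. Together with the remaining orthogonal line, it determines a cross field. Omitting the last vector lets us ignore orientability.

**Lemma 4 (Extension).** *Let $M$ be a Riemannian manifold of dimension $n\ge2$, with a smooth unit vector field $v$. Let $A\subseteq M$ be compact, and let $E$ be a frame on $M\setminus A$ with $e_1=v$. For every $\delta>0$ there is a compact set $R$ with $A\subseteq\operatorname{int}R$ that is $\delta$-rectilinear for $E$ and has a $(1+\delta)$-atlas.*

*Proof.* We use induction on $n$. If $n=2$, then $v$ is a frame on all of $M$, and Lemmas 3 and 2 apply. Let $n\ge3$. Fix a compact neighborhood $A_1$ of $A$, and put $Z=M\setminus\operatorname{int}A_1$.

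**Step 1: Making $v$ normal to level sets.** We construct a compact set $A_2$ and an open set $N$ with $A_2\subseteq N\subseteq A_1$, together with:

- a smooth function $f$ without critical points on $N$;
- a smooth unit field $\xi$ on $N\setminus f^{-1}(0)$, tangent to the level sets of $f$;
- a frame $E'$ on $M\setminus A_2$ that equals $E$ on $Z$, and that satisfies $e'_1=\nabla f/\|\nabla f\|$ and $e'_2=\xi$ at the points of $N$ where both sides are defined.

Choose a section $\zeta$ of the bundle $v^\perp$ that equals $e_2$ near $Z$ and is transverse to zero. Its zero set $\Gamma$ is a compact 1-manifold, possibly empty. The normal bundle of $\Gamma$ has rank $n-1\ge2$, so it has a nowhere-zero section. Hence there is a function $f_0$ near $\Gamma$ with $f_0=0$ and $df_0\ne0$ on $\Gamma$.

Since $\dim\Gamma<n-1$, a generic unit field $v'$ close to $v$ is nowhere parallel to $\nabla f_0$ on $\Gamma$. By jet transversality [7, Ch. 3], there is a function $f$ on $M$, equal to $f_0$ near $\Gamma$, such that the restriction of $df$ to $v'^\perp$ is transverse to zero. Thus
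$$\Lambda=\{x:\nabla f(x)\in\mathbb Rv'(x)\}$$
is a properly embedded 1-manifold disjoint from $\Gamma$.

On $M\setminus\Gamma$, the completions of $(v,\zeta/\|\zeta\|)$ to a frame form a bundle with connected fiber $SO(n-2)$. Near $Z$, the frame $E$ is a section of this bundle. As $\dim\Lambda=1$, there is no obstruction to extending it from $Z$ over $\Lambda$, and then over an open set $O$ with $Z\cup\Lambda\subseteq O\subseteq M\setminus\Gamma$. Put $A_2=M\setminus O$. This is a compact subset of $\operatorname{int}A_1\setminus\Lambda$.

Outside $\Lambda$, normalized linear homotopies take $v$ to $v'$ and then to $\nabla f/\|\nabla f\|$. Lift them to a smooth family of rotations $G_t(x)$ of $T_xM$, with $G_0=\mathrm{id}$ and $G_1v=\nabla f/\|\nabla f\|$. Choose a smooth $\theta:M\to[0,1]$ with compact support in $\operatorname{int}A_1\setminus\Lambda$, equal to 1 on an open set $N\supseteq A_2$. Let $G(x)=G_{\theta(x)}(x)$, extended by the identity on $\Lambda$.

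Let $E'$ be the image of the extended frame under $G$, and let $\xi=G\zeta/\|\zeta\|$. Since $\Gamma\subseteq f^{-1}(0)$, these have the required properties.

**Step 2: Stacking layers.** Fix a small $\eta>0$. Choose compact sets $K_0,K_1$ and relatively compact open sets $U_0,U_1$ with
$$A_2\subseteq\operatorname{int}K_0,\quad K_0\subseteq U_0,\quad \overline{U_0}\subseteq\operatorname{int}K_1,\quad K_1\subseteq U_1,\quad\overline{U_1}\subseteq N.$$
For small $\tau>0$ and $j\in\mathbb Z$, put $t_j=(j+\frac12)\tau$ and $N_j=N\cap f^{-1}(t_j)$. Since $t_j\ne0$, the field $\xi$ is defined on all of $N_j$.

Let $b=j\bmod2$. Apply the induction hypothesis to the manifold $N_j\cap U_b$, the field $\xi$, the compact set $N_j\cap K_b$ and the frame $(e'_2,\dots,e'_{n-1})$. We get a compact $\eta$-rectilinear set $R_j\supseteq N_j\cap K_b$ with a $(1+\eta)$-atlas. Its boundary in $N_j$ satisfies
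$$\partial R_j\subseteq U_b\setminus K_b.\tag{4}$$
Let $\Phi_s$ be the flow of $\nabla f/\|\nabla f\|^2$, and define
$$L_j=\{\Phi_s(x):x\in R_j,\ |s|\le\tau/2\},\qquad L=\bigcup_jL_j.$$
The layer $L_j$ lies in the slab $j\tau\le f\le(j+1)\tau$. Only finitely many layers are nonempty.

Write $o(1)$ for quantities that tend to 0 with $\tau$, uniformly in $j$ and independently of the choice of $R_j$. On a fixed compact neighborhood of $\overline{U_1}$ in $N$, let $\pi_j(y)=\Phi_{t_j-f(y)}(y)$ wherever $|f(y)-t_j|\le\tau$. This map moves points by $o(1)$. Its differential is within $o(1)$ of the orthogonal projection onto $\ker df$. For small $\tau$ we have three properties.

*(i) $L$ contains a neighborhood of $A_2$ that is independent of $\tau$.* Indeed, the maps $\pi_j$ send the points of a small fixed neighborhood of $A_2$ into $K_0\subseteq K_1$.

*(ii) $L$ has a $(1+O(\eta))$-atlas.* Refine the atlas of $R_j$ until $\|\nabla f\|$ varies by a factor at most $1+\eta$ on each cell. For a chart $\mu$, let $\lambda$ be a value of $\|\nabla f\|$ on its cell. The map
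$$(p,s)\mapsto\Phi_{\lambda s}(\mu(p)),\qquad|s|\le\tau/(2\lambda),$$
is injective and locally satisfies (1) with constant $1+O(\eta)+o(1)$. The images of these maps have disjoint interiors and union $L$. Apply (F1).

*(iii) $L$ is $2\eta$-rectilinear for $E'$.* Let $y\in\partial L$. By (i), $y$ lies in a fixed compact subset of $N\setminus A_2$, near which $E'$ is uniformly continuous. It belongs to one slab or to two consecutive slabs. The sets $U_0\setminus K_0$ and $U_1\setminus K_1$ are a positive distance apart. So by (4), at most one of these slabs has $\pi_j(y)\in\partial R_j$. Let $j$ be its index, or the index of any slab containing $y$ if there is none.

Take an $\eta$-grid $u'$ of $N_j$, centered at $\pi_j(y)$, in which $R_j$ is a union of orthants. Then
$$u=\left(\frac{f-f(y)}{\|\nabla f(y)\|},\ u'\circ\pi_j\right)$$
has gradient error at most $\eta+o(1)$ at $y$. So it is a $2\eta$-grid near $y$. In this grid $L_j$ is a union of orthants. Near $y$, the other layer is either empty or one of the half-spaces $\pm u_1\ge0$. This proves (iii).

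**Step 3: Filling the rest.** By Lemma 3 there is a compact set $R$, with $A_1\subseteq\operatorname{int}R$, that is $2\eta$-rectilinear for $E$. We have $L\subseteq N\subseteq\operatorname{int}R$, and $E'=E$ near $\partial R$. So $R\setminus\operatorname{int}L$ is a compact subset of $M\setminus A_2$ that is $2\eta$-rectilinear for $E'$. Lemma 2 gives it a $(1+O(\eta))$-atlas. Adding the atlas of $L$ and taking $\eta$ small completes the induction. ∎

*Proof of Theorem 1 when $\chi(X)=0$.* The case of a circle is trivial. For $n\ge2$, Hopf's theorem [7, Ch. 5] provides a unit vector field on $X$. Apply Lemma 4 with $A=M=X$. ∎

Appendix D needs one refinement.

**Lemma 5.** *Let $M$ be closed, of dimension at least 3. Suppose a smooth unit field $v$ on $M$ is tangent to a closed two-sided hypersurface $\Sigma$. For every $\delta>0$, $M$ has a $(1+\delta)$-atlas in which no cell interior meets $\Sigma$.*

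*Proof.* Run the preceding proof with $A=M$. Choose $\zeta$ to be a unit normal along $\Sigma$, so that $\Gamma$ misses $\Sigma$. Near $\Sigma$, let $f=f_0$ be the signed distance to $\Sigma$. Its gradient is not parallel to $v'$ on $\Sigma$. So $\Lambda$ misses $\Sigma$, and we may remove $\Sigma$ from $O$. Then $\Sigma\subseteq A_2\subseteq\operatorname{int}L$. The interiors of the cells of $L$ lie in the open slabs, where $f\ne0$, and the other cells miss $\operatorname{int}L$. ∎

## B Appendix: The Euler Obstruction

### B.1 Two Euclidean Identities

For a nonempty closed face $F$ of a box $B$, including $F=B$, put $\omega(F)=(-\frac12)^{\operatorname{codim}F}$. Let $\alpha_B(x)$ be the volume density of $B$ at $x$. Then
$$\alpha_B=\sum_F\omega(F)\mathbf 1_F,\qquad\sum_F\omega(F)=0.\tag{5}$$
Both identities are clear for an interval, and both are multiplicative. The first also holds for products of lines and closed half-lines.

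We also use the **Euler valuation** [9, Ch. 5]. This is a linear functional on the span of the indicator functions of compact convex sets in $\mathbb R^n$. It takes the value 1 on each nonempty such set.

If the cells formed a finite complex whose densities added up to 1 everywhere, (5) would give $\chi=0$ directly. To handle arbitrary cells, we test their faces against small balls.

### B.2 Stable Test Balls

Suppose the second part of Theorem 1 fails in dimension $n$. Then for each $k\ge1$ there is a closed $n$-manifold $X=X_k$ with $\chi(X)\ne0$ and a $(1+1/k)$-atlas. By (F3), each point lies in at most $8^n$ cells. Enlarge the metric and the boxes by a common factor, so that:

(a) every side of every box has length at least $k$;

(b) balls of radius at most 100 are strongly convex, and normal coordinates on them are $(1+1/k)$-bi-Lipschitz;

(c) every ball of radius 100 meets at most $8^n$ cells.

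Let $\mathcal F$ be the family of all faces of all cells, counted with multiplicity and weighted by $\omega$. Let $S\subset X$ be a maximal 1-separated set. Given radii $r_p\in[2,3]$ for $p\in S$, and a nonempty set $J\subseteq S$, put
$$D_J^t=\{x: d(x,p)\le r_p+t\text{ for all }p\in J\}.$$

**Lemma 6 (Stability).** *There is $\eta\in(0,1)$, depending only on $n$, for which the radii can be chosen as follows. For all $J$ and all $F\in\mathcal F\cup\{X\}$, if $F$ meets $D_J^{\eta}$ then it meets $D_J^{-\eta}$.*

*Proof.* Choose the radii independently and uniformly. A pair $(J,F)$ fails only if
$$\phi(r)=\min_{x\in F}\max_{p\in J}\,(d(x,p)-r_p)$$
lies in $[-\eta,\eta]$. Adding $t$ to every radius lowers $\phi$ by $t$. Parametrize $[2,3]^J$ by segments of direction $(1,\dots,1)$ starting on its $|J|$ lower facets. This shows that the pair fails with probability at most $2\eta|J|$.

Failure is possible only if some point of $F$ is within distance 4 of all points of $J$. By (b) and (c), such pairs have $|J|=O(1)$, and each shares a radius with $O(1)$ others. The Lovász Local Lemma [1, Ch. 5] says that events of probability at most $q$, each sharing variables with at most $m$ others, can all be avoided if $eq(m+1)\le1$. This applies when $\eta$ is small. ∎

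Fix such radii. Let $[F,J]$ be 1 if $F$ meets $D^0_J$, and 0 otherwise.

**Lemma 7 (Euclidean Comparison).** *For all sufficiently large $k$:*

*(i) If $p\in S$ is within distance 4 of a cell $\mu(B)$, then there is $\hat p\in\mathbb R^n$ such that, for $x\in B$, the numbers $d(p,\mu(x))$ and $\|\hat p-x\|$ differ by at most $\eta$ whenever one of them is at most 4.*

*(ii) For every $J$, we have $[X,J]=\sum_{F\in\mathcal F}\omega(F)[F,J]$.*

*Proof.* Suppose that for infinitely many $k$, either (i) fails at $p$, or (ii) fails for some $J\ni p$. In the second case $D_J^0\neq\emptyset$, so $J$ lies within distance 6 of $p$. Work in normal coordinates centered at $p$, and pass to subsequences freely.

By (c), we may assume that a fixed number of cells come within distance 10 of $p$. Translate each of their boxes so that it contains 0 and $d(\mu(0),p)\le10$. By (a), each box converges to a product $B^\infty$ of lines and closed half-lines. After a further translation tending to 0, it agrees with $B^\infty$ on $\|x\|\le50$.

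On this set, by the Arzelà–Ascoli theorem, the charts converge uniformly to a distance-preserving map. That map extends to an isometry $I$ of $\mathbb R^n$. For $\|x\|\ge50$, both $d(p,\mu(x))$ and $\|I(x)\|$ eventually exceed 30. So $\hat p=I^{-1}(0)$ satisfies (i) for large $k$.

The sets $I(B^\infty)$ cover the open ball of radius 10 about the origin, and their interiors are disjoint there. Indeed, by uniform convergence and Brouwer degree, an interior point of $I(B^\infty)$ in this ball is eventually interior to the corresponding cell. So the densities of these sets add up to 1. By (5),
$$1=\sum\omega(F)\mathbf 1_{F^\infty}\quad\text{on this ball},\tag{6}$$
where $F^\infty$ runs over their faces.

We may assume that the points of $J$ and their radii converge. Let $D$ be the intersection of the limiting closed Euclidean balls. Multiply (6) by $\mathbf 1_D$ and apply the Euler valuation:
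$$\mathbf 1[D\ne\emptyset]=\sum\omega(F)\,\mathbf 1[F^\infty\cap D\ne\emptyset].\tag{7}$$
If $F^\infty$ meets $D$, then $F$ eventually meets $D_J^\eta$, so $[F,J]=1$ by Lemma 6. If it does not, then eventually $[F,J]=0$ by compactness. The same reasoning applies to $[X,J]$. All remaining faces eventually miss $D_J^0$. So (7) is the identity (ii) for large $k$, a contradiction. ∎

### B.3 Proof of Theorem 1 when $\chi(X)\ne0$

Take $k$ large. Let $F=\mu(\hat F)$ be a face of a cell. Consider the closed Euclidean balls of radius $r_p$ about the points $\hat p$ of Lemma 7(i). They cover $\hat F$, because every point of $F$ is within distance 1 of $S$. By Lemmas 6 and 7(i), the balls indexed by $J$ have a common point in $\hat F$ exactly when $[F,J]=1$. If $J$ contains a point farther than 4 from the cell, then $[F,J]=0$. Inclusion–exclusion and the Euler valuation now give
$$\sum_J(-1)^{|J|-1}[F,J]=1.$$

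The open balls $\mathrm{Ball}(p,r_p)$ cover $X$, and their nonempty intersections are contractible. So their nerve is homotopy equivalent to $X$ [6, Cor. 4G.3]. By Lemma 6, $J$ belongs to this nerve exactly when $[X,J]=1$. Using Lemma 7(ii) and then (5),
$$\chi(X)=\sum_J(-1)^{|J|-1}[X,J]=\sum_{F\in\mathcal F}\omega(F)\sum_J(-1)^{|J|-1}[F,J]=\sum_{F\in\mathcal F}\omega(F)=0.$$
This contradicts the choice of $X_k$. ∎

## C Appendix: Sharp Constants for Surfaces

### C.1 Upper Bounds

We use standard obstruction theory for circle bundles [11]; see [12] for the case of cross fields. An isolated singularity of a cross field on a surface has an index in $\frac14\mathbb Z$, which determines it up to homotopy. On a closed connected surface, any indices with sum $\chi$ can be prescribed. On a compact planar domain, a cross field given near the boundary extends with finitely many singularities of index $\pm\frac14$.

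**Lemma 8 (Cone Patches).** *Let $Y$ be a compact subset of a Riemannian surface. Suppose a cross field near $Y$ has finitely many singularities, all interior to $Y$ and of index $\pm\frac14$. Suppose $Y$ is $\delta$-rectilinear for every $\delta>0$. Then $C^*(Y)\le2/\sqrt3$. If all indices are $-\frac14$, then $C^*(Y)\le\sqrt5/2$.*

*Proof.* Consider a singularity of index $1-k/4$, where $k\in\{3,5\}$. Take an isothermal coordinate $z$ centered there, scaled so that $|z|<10$ is a small disc in $\operatorname{int}Y$. After a local homotopy, the cross field on this disc has direction $(1-k/4)\arg z$ modulo $\pi/2$. On the first quadrant, define
$$\Psi(re^{i\phi})=\varrho(r)e^{4i\phi/k},\qquad \varrho(r)=\begin{cases}r&r\le1,\\ r^{4/k}&r\ge1.\end{cases}$$
The $k$ sets $e^{2\pi ij/k}\Psi([0,2]^2)$ have disjoint interiors. Their union $P$ is a neighborhood of the singularity. Near $\partial P$, these maps fit together as branches of the conformal map $y\mapsto y^{4/k}$, which carries the coordinate axes to our cross field. So $P$ is $\delta$-rectilinear for every $\delta$.

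For $r<1$, the singular values of $d\Psi$ are $1$ and $4/k$. For $r>1$, both equal $(4/k)r^{4/k-1}$. Also, $\Psi$ maps the quadrant homeomorphically onto a convex sector, so these values bound its local stretch from both sides. Near any point, the ratio of largest to smallest stretch is therefore at most $\max(4/k,k/4)$, up to an arbitrarily small error. The conformal factor of the metric is continuous, so it does not change this. By (F1),
$$C^*(P)\le\sqrt{\max(4/k,\,k/4)}.$$
Lemma 2 applies to what remains of $Y$ when the interiors of all these patches are removed. ∎

For a closed connected surface with $\chi\ne0$, prescribe $4|\chi|$ singularities of index $\frac14\operatorname{sign}\chi$. This gives the upper bounds in Theorem 2.

### C.2 Finding a Defective Vertex

Take a $C$-atlas of a closed surface $X$. Refine it until any three cells with a common point lie in a coordinate disc. A *vertex* is a point that is a corner of some cell or lies in at least three cells. Three cells have at most two common points: otherwise, segments from the centers of their boxes would embed $K_{3,3}$ in a disc. So there are finitely many vertices.

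The vertices cut the boundary of each cell into open arcs. Each point of such an arc lies in exactly one other cell. By connectedness, that cell is the same along the whole arc. So the vertices, arcs and cells form a regular cell complex. Let $n_0,n_1,n_2$ be their numbers.

Say that a cell has one *quadrant* at each of its corners and two at every other vertex on its boundary. Let $k(z)$ be the total number of quadrants at $z$. A cell with $m$ arcs has $2m-4$ quadrants. Hence $\sum_zk(z)=4n_1-4n_2$, and we recover the usual identity for quadrilateral meshes:
$$\sum_z(4-k(z))=4\chi(X).$$
So some vertex has $k(z)\le3$ if $\chi(X)>0$, and some vertex has $k(z)\ge5$ if $\chi(X)<0$. The next lemma completes the proof of Theorem 2.

### C.3 The Cost of a Defective Vertex

**Lemma 9.** *If $k(z)\ge5$, then $C^2\ge5/4$. If $k(z)\le3$, then $C^2\ge4/3$.*

*Proof.* Split any box that has two quadrants at $z$. Now $z$ is a corner of exactly $k=k(z)$ cells, arranged cyclically and separated by arcs $\gamma_1,\dots,\gamma_k$. Fix $L>C^2$. Use normal coordinates centered at $z$, and rescale the boxes. Near $z$, each cell is then parametrized by a map $\mu$ of a quadrant, with $\mu(0)=0$ and
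$$\|p-q\|\le\|\mu(p)-\mu(q)\|\le L\|p-q\|.$$
Let $\rho>0$ be small.

**Case $k\ge5$.** The circle of radius $\rho$ winds once around $z$. So for each of the $k$ cells, it contains an arc that crosses the interior of the cell from one side to the other. The preimage of this arc joins the two sides of a quadrant, and stays at distance at least $\rho/L$ from 0. Thus the arc has length at least $\pi\rho/(2L)$. Summing gives $2\pi\ge5\pi/(2L)$, so $L\ge5/4$.

**Case $k\le3$.** Suppose $L<4/3$. For $\lambda\ge1$, put
$$\varphi(\lambda)=\sqrt{\lambda^2-1}-\arccos(1/\lambda).$$
This function is nonnegative and increasing.

Choose on each $\gamma_i$ a point of norm $\rho$. In each quadrant, the two chosen points have preimages on the two sides. Their norms $r_0\le r_1$ satisfy $\rho/L\le r_0\le r_1\le\rho$. Join the nearer preimage to the farther one by following the circle of radius $r_0$, and then a tangent to it. This path has length $r_0(\pi/2+\varphi(r_1/r_0))$. Its image avoids the open disc of radius $r_0$, and has length
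$$\ell\le Lr_0\big(\pi/2+\varphi(\rho/r_0)\big).\tag{8}$$

The $k$ images form a loop that winds once around $z$. So one of them sweeps an angle $\Delta\ge2\pi/3$. Let $m\ge r_0$ be the least norm of a point on this image. In polar coordinates $(\varrho,\theta)$ with $\varrho\ge m$, the Cauchy–Schwarz inequality gives
$$ds\ge m\,|d\theta|+\sqrt{1-m^2/\varrho^2}\;|d\varrho|.$$
Both endpoints have norm $\rho$, so integration gives $\ell\ge m(\Delta+2\varphi(\rho/m))$. The derivative of this bound in $m$ is $\Delta-2\arccos(m/\rho)$. It is positive on $[r_0,\rho]$, because $r_0/\rho>3/4$. Hence
$$\ell\ge r_0\big(\Delta+2\varphi(\rho/r_0)\big).\tag{9}$$
Since $L<2$, inequalities (8) and (9) give $\Delta\le L\pi/2<2\pi/3$, a contradiction. So $L\ge4/3$.

In both cases, let $L$ decrease to $C^2$. ∎

## D Appendix: Proof of the Universal Bound

Call a compact set **good** if it has $C^*\le2/\sqrt3$. Products of good sets are good by (F2).

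We also need a variable product. Let $Y\subset\mathbb R^j$ be good. Let $g_y$ be a smooth family of metrics on a closed manifold $F$ whose components all have $\chi=0$. Then $Y\times F$ is good in the metric $dy^2+g_y$. To see this, refine an atlas of $Y$ until $g_y$ is nearly constant on each cell. Multiply each cell by a $(1+\delta)$-atlas of $(F,g_y)$ from Theorem 1, for one point $y$ of that cell, and apply (F1).

**Lemma 10 (Good Domains).** *For every even $n\ge2$ and every integer $m$, there is a good compact domain $S\subset\mathbb R^n$ with smooth boundary and $\chi(S)=m$. It can be taken convex if $m=1$, and with connected complement if $n\ge4$.*

*Proof.* For $n=2$, take a union of disjoint discs or a disc with holes. Extend the cross field of tangents and normals from the boundary, and apply Lemma 8. The same argument shows that the following set $Y$ is good: the square $[0,\epsilon]^2$ with its corner $(\epsilon,\epsilon)$ smoothly and convexly rounded.

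For $n\ge4$, take a planar domain $P$ as above with $\chi(P)=m$. By induction, take a good convex domain $P'\subset\mathbb R^{n-2}$. For small $\epsilon$, put
$$S=\{(x,x'):(\operatorname{dist}(x,P),\operatorname{dist}(x',P'))\in Y\}.$$
This domain has smooth boundary and deformation retracts onto $P\times P'$, so $\chi(S)=m$. It is convex if $P$ is. Its complement is connected: from any outside point, we can move $x'$ to infinity without decreasing its distance to $P'$.

Let $T$ and $T'$ be the outer collars of width $\epsilon$ of $P$ and $P'$. They are variable products of an interval with an odd-dimensional closed manifold, so they are good. Now $S$ is the union of $P\times P'$, $T\times P'$, $P\times T'$ and a variable product $Y\times(\partial P\times\partial P')$. These four sets are good and have disjoint interiors. So $S$ is good. ∎

*Proof of Theorem 3.* Odd dimensions are covered by Theorem 1, and dimension 2 by Theorems 1 and 2. Let $n\ge4$ be even, and fix $\delta>0$.

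Take $S$ from Lemma 10 with $\chi(S)=\chi(X)$. Shrink it and embed it in $X$ by normal coordinates, so that its image $S'$ has a $(2/\sqrt3+\delta)$-atlas. The manifold $W=X\setminus\operatorname{int}S'$ is connected. Its boundary $\Sigma$ has odd dimension, so
$$\chi(W)=\chi(X)-\chi(S')+\chi(\Sigma)=0.$$

By Hopf's theorem for manifolds with boundary, $W$ has a unit vector field that is the outward normal along $\Sigma$. The hypersurface $\Sigma$ also has a unit tangent field. In a collar, rotate the first field into the second. Doubling then gives a unit field on the double of $W$ that is tangent to $\Sigma$.

Give the double a metric in which a neighborhood of $W$ is isometric to a neighborhood of $W$ in $X$. By Lemma 5, the double has a $(1+\delta)$-atlas in which $W$ is a union of cells. By (F1), these cells give a $(1+\delta)$-atlas of $W$ in $X$. Together with the atlas of $S'$, they form a $(2/\sqrt3+\delta)$-atlas of $X$. ∎
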